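# Incentive Design for Long Decision Horizons: An Iterated-Logarithm Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the minimum cost of steering an agent through incentives depends on how far ahead the agent plans. The agent acts in a finite Markov decision process (MDP) and replans every $N$ stages, and the principal wants a reachability or co-safe temporal logic objective to hold with maximum probability. We prove that, for every MDP, the cost is either bounded in $N$ or asymptotic to a positive multiple of one of the functions $N,\ \ln N,\ \ln\ln N,\ \ln\ln\ln N,\dots$ No other rate is possible, and each of these occurs. The number of logarithms is computable in polynomial time and is at most half the number of nonterminal states, which is tight. We also determine the leading constant through a linear program that does not depend on $N$.

## I. Introduction

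Consider a firm that plans $N$ days at a time and a regulator that pays it to close a profitable plant. The regulator must compensate the firm for the profit lost during the current plan, so it should ask late. However, closing the plant takes a random time. If the plant is still open when the next plan is drawn up, the regulator owes $N$ more days of profit. Balancing the two effects gives a cost of order $\ln N$. Now suppose that a failed attempt merely puts the regulator in the situation just described. Failure then costs only about $\ln N$, the regulator can ask even later, and the cost drops to order $\ln\ln N$. In this paper, we show that this mechanism accounts for every unbounded sublinear growth rate.

We use the model of Savas, Gupta, Ornik, Ratliff and Topcu [1]. The agent maximizes its total reward over consecutive blocks of $N$ stages, whereas the principal's objective has no deadline. For a fixed $N$, the minimum cost $C(N)$ is computed in [1] by linear programming on an MDP with $N|S|$ states. We fix the MDP and ask what kind of function $C(N)$ can be.

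We make three contributions. First, we assign to each state a *level* $k\in\{0,1,\dots\}\cup\{\infty\}$, computable in polynomial time. The cost is bounded if $k=\infty$ and has the order of the $k$-fold logarithm of $N$ otherwise. In particular, rates such as $\sqrt N$, $(\ln N)^2$ and $\sqrt{\ln N}$ never occur. Second, we show that the ratio of the cost to this iterated logarithm converges, and we compute the limit. No ergodicity, aperiodicity or genericity assumption is needed. Third, we realize every finite level with the least possible number of nonterminal states.

**Related work.** The closest work is [1], from which we take the model and the cost of control. The follow-up [2] studies the complexity of the problem when the agent's reward is unknown. Budgeted incentive design is studied in [3], [4], and contracts for far-sighted agents in [5]. The rewards needed to motivate present-biased agents in task graphs are studied in [6], [7]. To our knowledge, the growth of $C(N)$ has not been examined, and the only available bound is the estimate $C(N)=O(N)$ that is immediate from [1].

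The agent's own $N$-stage value is classically a linear function of $N$ plus a bounded term [8], although determining its optimal actions is EXPTIME-complete when $N$ is given in binary [9]. The intermediate rates found here come from replanning. Three of our tools have known antecedents. The construction of the levels resembles the nested fixed points used in qualitative verification [10]. Lemma 5 is a variant of Bondarenko's results on minima of nonnegative matrices [11], and we include a short proof. The limit MDP of Section V is in the spirit of the corner-point abstraction of priced timed automata [12].

## II. Preliminaries

Let $L_0=N$ and $L_{k+1}=\ln L_k$. All asymptotic statements concern a fixed MDP and sufficiently large $N$. The letters $c$ and $K$ denote positive constants that do not depend on $N$ and may change from line to line.

**Definition 1:** An *MDP* $\mathcal M=(S,s_0,\mathcal A,\mathcal P,\mathcal R)$ has a finite state set $S$, an initial state $s_0$, finite nonempty action sets $\mathcal A(s)$, transition probabilities $\mathcal P_{s,a,s'}$ and real rewards $\mathcal R(s,a)$.

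Let $m=|S|$, and let $p\in(0,1/2]$ be a lower bound on the positive transition probabilities. We write $\mathcal Pf(s,a)=\sum_{s'}\mathcal P_{s,a,s'}f(s')$. Policies may be randomized and history-dependent, but *stationary* will always mean deterministic and stationary.

**Definition 2:** A *sub-MDP* is a set of states, each with a nonempty subset of its actions, that contains all successors of these actions. An *end component* is a strongly connected sub-MDP. A maximal one is called a *MEC*.

Distinct MECs are disjoint. If $\mathcal Pf\le f$ on an end component, or $\mathcal Pf\ge f$ on it, then $f$ is constant there, as one sees by considering a state where $f$ is extremal. We use three standard facts.

**(P1)** [8, Ch. 9] Every MDP has functions $g$, the *gain*, and $h$ such that $\mathcal Pg\le g$ and $\mathcal R+\mathcal Ph\le g+h$ for all state-action pairs. Both are equalities along some stationary policy, called *gain-optimal*. Hence the expected $n$-stage reward from $s$ is at most $ng(s)+K$ under every policy, and at least $ng(s)-K$ under a gain-optimal one. The gain is computable by a linear program (LP).

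**(P2)** Suppose that costs are nonnegative and that a terminal set can be reached with probability 1 from every state. Among the policies that do so, one stationary policy minimizes the expected total cost from all states. The optimal value is the largest function $u$ that vanishes on the terminal set and satisfies $u\le\text{cost}+\mathcal Pu$. This follows from [13] by adding $\epsilon$ to all nonterminal costs and letting $\epsilon\to0$.

**(P3)** If a stationary policy reaches a set with probability 1, then the hitting time has a geometric tail. In a sub-MDP of $\mathcal M$, the set is reached within $m$ stages with probability at least $p^m$.

## III. Problem Statement

Time is divided into *blocks* of $N$ stages. The *clock* of a stage is the number of stages left in its block, including the current one. Thus the clock runs through $N,N-1,\dots,1,N,\dots$

At the start of each block, the principal observes the history and announces incentives $\gamma_n(s,a)\ge0$ for $1\le n\le N$. The agent then follows a policy that maximizes the expected sum of $\mathcal R+\gamma_n$ over the block. The principal knows $\mathcal R$ and $N$, and it pays an incentive only when the corresponding action is taken.

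The principal's objective is that the agent reach a set $B\subseteq S$. We assume that no action leaves $B$, and we treat other objectives in Section VI. A design is *feasible* if every optimal response of the agent reaches $B$ with the maximum probability achievable in $\mathcal M$. Let $C(N)$ be the infimum, over feasible designs, of the expected total payment under the most expensive optimal response. The problem is to determine the behavior of $C(N)$ as $N\to\infty$.

## IV. The Growth of the Optimal Cost

Let $S_0$ be the set of states from which $B$ cannot be reached. Put $Z=B\cup S_0$ and $S_r=S\setminus Z$. No action leaves $Z$.

Let $z(s)$ be the maximum probability of reaching $B$ from $s$. Call an action *admissible* if $\mathcal Pz(s,a)=z(s)$. All actions in $Z$ are admissible. Since $z$ is a supermartingale along every policy and is positive on $S_r$, a policy reaches $B$ with maximum probability exactly when, almost surely, it uses only admissible actions and reaches $Z$. We call such a policy *proper*.

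### A. The cost of control

Let $V_0=0$ and $V_n(s)=\max_a[\mathcal R(s,a)+\mathcal PV_{n-1}(s,a)]$. The cost of control [1] at clock $n$ is
$$\phi_n(s,a)=V_n(s)-\mathcal R(s,a)-\mathcal PV_{n-1}(s,a)\ge0 .$$
For any policy run for $j\le n$ stages from state $s$ at clock $n$, and ending in the random state $s'$, we have
$$\mathbb E\sum\phi=V_n(s)-\mathbb E\sum\mathcal R-\mathbb E\,V_{n-j}(s').\tag{1}$$

Let $U(s,n)$ be the minimum, over proper policies started in $s$ at clock $n$, of the expected sum of $\phi$ until $Z$ is reached. Set $U(s,0)=U(s,N)$. By (P2), the minimum is attained by a deterministic policy $\pi^\star$ that depends only on the state and the clock. We extend $\pi^\star$ to $Z$ by actions with $\phi_n=0$. The following lemma is essentially in [1].

**Lemma 1:** $C(N)=U(s_0,N)$.

**Proof:** Incentives are nonnegative, so an agent that starts a block in $s$ obtains at least $V_N(s)$ in expectation. By (1), the expected payment in the block is at least the expected sum of $\phi$. Hence $C(N)\ge U(s_0,N)$.

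Conversely, offer $\phi_n+\epsilon$ for the actions of $\pi^\star$ and nothing for the others, until a block starts in $Z$. By backward induction, the agent's value at clock $n$ is $V_n+n\epsilon$, and the actions of $\pi^\star$ are uniquely optimal. The expected number of blocks with offers is finite. Let $\epsilon\to0$. $\Box$

Let $g$ be the gain of $\mathcal M$, and define
$$\Delta(s,a)=g(s)-\mathcal Pg(s,a)\ge0,\qquad \ell(s,a)=g(s)-\mathcal R(s,a),\qquad e_n=V_n-ng .$$
The functions $e_n$ are uniformly bounded by (P1), and
$$\phi_n(s,a)=(n-1)\Delta(s,a)+\ell(s,a)+e_n(s)-\mathcal Pe_{n-1}(s,a).\tag{2}$$
In particular, $\phi_n\le n\Delta+K$. Note that $\Delta=0$ on every end component.

### B. The level of a state

For $Y\subseteq S$, let $\mathcal M[Y]$ consist of the states of $Y$ and their admissible actions whose successors all lie in $Y$.

**Definition 3:** Set $W_0=Y_1=S$. For $k\ge1$, let $g_k\le g$ be the gain of $\mathcal M[Y_k]$, and define the following sets.

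- $W_k=\{s\in Y_k: g_k(s)=g(s)\}$.
- $F_k$ is the least set that contains $W_k$ and every state of $Y_k$ that has an admissible action with all successors in $F_k$.
- $Y_{k+1}$ is the set of states of $F_k$ from which some proper policy stays in $F_k$ almost surely.

The *level* of $s$ is $\sup\{k:s\in W_k\}$.

By induction, all these sets contain $Z$, both $(Y_k)$ and $(W_k)$ are nonincreasing, and $\mathcal M[Y_k]$ is a sub-MDP. It has three stationary policies that we use repeatedly.

- A *finishing* policy reaches $Z$ almost surely from every state of $Y_k$.
- A *forcing* policy leads from $F_k$ to $W_k$ surely within $m$ stages, without leaving $F_k$.
- A *parking* policy is a gain-optimal policy of $\mathcal M[Y_k]$.

For $s\in W_k$, the parking action satisfies $g(s)=\mathcal Pg_k\le\mathcal Pg\le g(s)$. Hence it has $\Delta=0$ and keeps the state in $W_k$. Moreover, by (1) and (P1), parking from $s\in Y_k$ at clock $n$ for any $j\le n$ stages costs at most
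$$ng(s)-jg_k(s)-(n-j)g_k(s)+K=n\,(g(s)-g_k(s))+K.\tag{3}$$

We can now state the main result.

**Theorem 1:** Let $k$ be the level of $s_0$.

1. If $k=\infty$, then $C(N)=O(1)$.
2. If $k<\infty$, then $k\le|S_r|/2$, and there is a constant $b>0$ such that
$$C(N)=b\,L_k+O(L_{k+1}).$$
For $k=0$, $b=g(s_0)-g_1(s_0)$. For $k\ge1$, $b$ is the optimal value of the LP (5).
3. For rational data, $k$ is computable in polynomial time.

We first bound the level and then establish the order of growth.

**Lemma 2:** A finite level is at most $|S_r|/2$.

**Proof:** Let $s$ have finite level $k$, and let $1\le j\le k$. Suppose that $W_j\subseteq Y_{j+1}$. The forcing policy then shows that $Y_{j+1}=F_j$. Since parking stays in $W_j$, we get $W_{j+1}=W_j$, and therefore $F_{j+1}=F_j$ and $Y_{j+2}=Y_{j+1}$. Thus $W_i=W_j$ for all $i\ge j$, which contradicts the finiteness of $k$.

Hence $Y_j\setminus Y_{j+1}$ contains a state of $W_j$. It also contains a state outside $F_j$, because $F_j=Y_j$ would give $Y_{j+1}=Y_j$. So each of the first $k$ rounds removes at least two states of $S_r$. $\Box$

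### C. Upper and lower bounds

**Lemma 3:**

(a) If $k\ge1$ and $s\in Y_k$, then $U(s,m)=O(L_{k-1})$ and $U(s,N)\le N(g(s)-g_k(s))+O(L_k)$.

(b) If $k\ge0$ and $s\in W_k$, then $U(s,n)=O(L_k)$ uniformly in $n$.

(c) If $s$ has level $\infty$, then $U(s,N)=O(1)$.

**Proof:** The finishing policy of $\mathcal M[Y_1]$ takes $O(1)$ stages in expectation, each of cost $O(N)$. This proves (b) for $k=0$. Assume (b) for $k-1$.

From $Y_k$, the set $W_{k-1}$ can be reached surely within $m$ stages. This is trivial for $k=1$ and follows from $Y_k\subseteq F_{k-1}$ otherwise. Stages with clock at most $m$ cost $O(1)$, so $U(s,m)=O(L_{k-1})$ on $Y_k$.

Now start in $s\in Y_k$ at clock $N$. Park until the clock is $m+\lceil KL_k\rceil$, and then run the finishing policy of $\mathcal M[Y_k]$ until $Z$ is reached or the clock is $m$. The second part takes $O(1)$ stages in expectation, each of cost $O(L_k)$. For large $K$, it fails to reach $Z$ with probability at most $e^{-L_k}=1/L_{k-1}$, so failure contributes $O(1)$. Together with (3), this proves (a). Part (b) follows by first parking until the end of the current block.

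For (c), choose $k$ with $Y_{k+1}=Y_k$, so that $F_k=Y_k$. Start a block in $W_k$. Park until the clock is $2m$, run the finishing policy for $m$ stages, force the state into $W_k$, and park again. The block costs $O(1)$, ends in $W_k$, and reaches $Z$ with probability at least $p^m$. Repeating it costs $O(1)$ in total. $\Box$

**Lemma 4:** For $k\ge1$ and $1\le n\le N$:

(a) if $s\notin Y_k$, then $U(s,n)\ge cL_{k-1}$;

(b) if $s\notin W_k$, then $U(s,n)\ge c\min\{n,L_{k-1}\}-K$.

**Proof:** Statement (a) is vacuous for $k=1$. Assume (a) for $k$. We prove (b) for $k$ and then (a) for $k+1$.

For (b), it suffices to consider $s\in Y_k\setminus W_k$. Let $\xi$ be the probability that $\pi^\star$ takes an action outside $\mathcal M[Y_k]$ in the remaining $n$ stages of the block. If we follow the parking policy instead from the first such stage on, the expected reward changes by at most $Kn\xi$. Thus (1) and (P1) give
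$$U(s,n)\ge n\,(g(s)-g_k(s)-K\xi)-K.\tag{4}$$
If $K\xi\le(g(s)-g_k(s))/2$, this proves (b). Otherwise, the state leaves $Y_k$ with probability at least $p\xi\ge c$, and (a) proves (b).

Next, we claim that $U(s,n)\ge cL_k$ for all $s\notin F_k$ and all $n$. By (a), we may assume that $s\in Y_k$. Let $\delta=1/(2\ln(1/p))$. If $n\ge\delta L_k$, the claim follows from (b).

Suppose that $n<\delta L_k$. In $Y_k\setminus F_k$, every admissible action has a successor outside $F_k$. Hence, with probability at least $p^n\ge L_{k-1}^{-1/2}$, either the state leaves $Y_k$ or the next block starts outside $F_k\supseteq W_k$. In both cases, the remaining cost is at least $cL_{k-1}$ by (a) and (b). Therefore $U(s,n)\ge cL_{k-1}^{1/2}\ge cL_k$, as claimed.

Finally, let $s\notin Y_{k+1}$. The maximum probability of reaching $Z$ by admissible actions without visiting $S\setminus F_k$ is attained, so it is less than 1. Every proper policy therefore visits $S\setminus F_k$ with probability at least $c$. The claim now gives (a) for $k+1$. $\Box$

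Lemmas 3 and 4 show that $C(N)=\Theta(L_k)$ when $s_0$ has finite level $k$. The logarithmic rates require both stochastic transitions and a nonconstant gain.

**Corollary 1:** If all transitions are deterministic, then $C(N)$ is $O(1)$ or $\Theta(N)$. If $g$ is constant, then $C(N)=O(1)$.

**Proof:** In the first case, $Z\subseteq W_1$ can be reached surely from every state. Thus $F_1=Y_2=S$, and every level is $0$ or $\infty$. In the second case, $\Delta=0$, so $\phi_n\le K$ and the finishing policy costs $O(1)$. $\Box$

## V. Computation of the Leading Constant

Fix $k\ge1$ with $s_0\in W_k$, and write $Y=Y_k$, $W=W_k$ and $\Lambda=L_k$. Starting a block in $Y\setminus W$ costs at least $cL_{k-1}=ce^{\Lambda}$. The principal must therefore keep the probability of this event roughly below $e^{-\Lambda}$. This requirement gives each state a deadline.

### A. Deadlines of the states

For $s\in Y\setminus W$ and a stationary policy $d$ of $\mathcal M[Y]$, restrict the transition matrix of $d$ to the states that can be reached from $s$ without visiting $W$. Let $\rho(s)$ be the minimum over $d$ of the spectral radius of this matrix, and call a minimizer an *escape policy* for $s$. Put $\rho=0$ on $W$.

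The finishing policy shows that $\rho(s)<1$. A principal submatrix of a nonnegative matrix has no larger spectral radius. Hence, until it reaches $W$, an escape policy for $s$ visits only states $s'$ with $\rho(s')\le\rho(s)$.

**Lemma 5:** Let $s\in Y\setminus W$. Under an escape policy, the probability of avoiding $W$ for $n\ge m$ transitions is at most $Kn^m\rho(s)^n$. If $\rho(s)>0$, then under every policy of $\mathcal M[Y]$ this probability is at least $c\rho(s)^n$ for all $n\ge0$.

**Proof:** The upper bound follows from the Jordan form. For the lower bound, let $r_n$ be the minimum avoidance probability. Then $r_n=0$ on $W$, while $r_0=1$ and $r_n=\min_a\mathcal Pr_{n-1}$ on $Y\setminus W$. Put $\lambda=\rho(s)$ and
$$I=\{s'\in Y\setminus W:\inf_n\lambda^{-n}r_n(s')>0\},\qquad J=Y\setminus(W\cup I).$$
Choose $c\le1$ such that $r_n\ge c\lambda^n$ on $I$, and suppose that $s\in J$.

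Every state of $J$ has an action with no successor in $I$, since otherwise it would belong to $I$. For $v\in\mathbb R_{\ge0}^J$, extended by zero, let $Gv$ be the statewise minimum of $\mathcal Pv$ over these actions. Every choice $d$ of such actions gives a $J\times J$ matrix $P_d$ with spectral radius at least $\lambda$, by the definition of $\rho(s)$.

For $\delta>0$, Brouwer's theorem gives a positive probability vector $v_\delta$ with $Gv_\delta+\delta\mathbf 1=\lambda_\delta v_\delta$. For a minimizing $d$, this is a positive eigenvector of $P_d+\delta\mathbf 1\mathbf 1^{\top}$. So $\lambda_\delta$ is the spectral radius of that matrix, and $\lambda_\delta\ge\lambda$. Letting $\delta\to0$ along a subsequence, we obtain a probability vector $v$ with $Gv\ge\lambda v$.

By induction, $r_n\ge pc\lambda^nv$ on $J$. Indeed, an action with a successor in $I$ yields at least $pc\lambda^{n-1}$, and any other action yields at least $pc\lambda^{n-1}Gv$. Thus the support of $v$ lies in $I$, a contradiction. $\Box$

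Define $\tau(s)=1/\ln(1/\rho(s))$, with $\tau(s)=0$ if $\rho(s)=0$. Informally, the state $s$ must not be occupied once the clock is below $\tau(s)\Lambda$.

Let $0=x_0<\dots<x_q$ be the values of $\tau$, and let $x_{q+1}\ge x_q$ be a parameter. For $0\le i\le q+1$, put
$$D_i=\{s\in Y:\tau(s)\le x_i\},\qquad\mathcal M_i=\mathcal M[D_i].$$
The parking and escape policies show that each $\mathcal M_i$ is a sub-MDP. Note that $\mathcal M_q=\mathcal M_{q+1}=\mathcal M[Y]$. If $s$ lies in a MEC of $\mathcal M_i$, let $w_i(s)$ be the minimum long-run average of $\ell$ in that MEC. By (P1), $w_i(s)\ge0$.

### B. The limit MDP

**Definition 4:** The *limit MDP* has states $(s,i)$ with $s\in D_i$ and $0\le i\le q+1$. We call $i$ the *layer*. A state is terminal if $s\in Z$. There are three kinds of actions.

- *Move:* take an action $a$ of $\mathcal M_i$, pay $x_i\Delta(s,a)$, and stay in layer $i$.
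- *Wait:* if $s$ lies in a MEC of $\mathcal M_i$ and $i\le q$, go from $(s,i+1)$ to $(s,i)$ and pay $(x_{i+1}-x_i)w_i(s)$.
- *Reset:* if $s\in W$ and $i\le q$, go from $(s,i)$ to $(s,q+1)$ at no cost.

From any state, one can terminate almost surely by escaping to $W$, resetting if necessary, and finishing. By (P2), the optimal cost $u_i(s)$ is the largest solution of the constraints below. Treating $x_{q+1}$ as a variable as well, we obtain the LP
$$\begin{aligned}
\underset{u,\ x_{q+1}\ge x_q}{\text{maximize}}\quad&u_{q+1}(s_0)\\
\text{subject to:}\quad&u_i(s)=0,&&s\in Z,\\
&u_i(s)\le x_i\Delta(s,a)+\mathcal Pu_i(s,a),&&(s,a)\text{ in }\mathcal M_i,\\
&u_{i+1}(s)\le u_i(s)+(x_{i+1}-x_i)w_i(s),&&s\text{ in a MEC of }\mathcal M_i,\ i\le q,\\
&u_i(s)\le u_{q+1}(s),&&s\in W,\ i\le q.
\end{aligned}\tag{5}$$

This LP has $O(m^2)$ variables, and its value $b$ is finite. To see the latter, park from $(s_0,q+1)$ until $Z$ or a recurrent class of the parking policy is reached. These moves have $\Delta=0$. The recurrent class lies in $W$, so $w_q=0$ on it. Now wait, and finish in layer $q$. The cost of this policy does not depend on $x_{q+1}$.

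**Proposition 1:** If $k\ge1$ and $s_0\in W_k$, then $C(N)=b\Lambda+O(\ln\Lambda)$.

The proof is in the Appendix. Intuitively, moves take negligible time on the scale $\Lambda$, so it suffices to make them just before the deadlines and to spend the remaining time in end components.

**Proof of Theorem 1:** Part 1 is Lemma 3(c), and the bound on $k$ is Lemma 2. For $k=0$, Lemma 3(a) gives the upper bound on $C(N)$. Inequality (4) for $Y_1=S$, where $\xi=0$, gives the lower bound, and $b>0$ because $s_0\notin W_1$.

For $1\le k<\infty$, apply Proposition 1. Since $s_0\notin W_{k+1}$, Lemma 4(b) gives $C(N)\ge cL_k-K$, so $b>0$.

Finally, the sets in Definition 3 stabilize within $m$ rounds. Each round requires one LP for the gain and polynomial-time graph computations [10]. $\Box$

## VI. General scLTL Specifications

Let the objective be a syntactically co-safe linear temporal logic (scLTL) formula, and let the principal offer incentives on the product of $\mathcal M$ with a deterministic automaton for the formula, as in [1, Sec. VI]. The accepting states of the automaton can be taken to be absorbing. No action then leaves the accepting set of the product, so Theorem 1 applies to the product MDP.

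The same construction, with a two-state automaton, covers a target set that the agent can leave. The agent's values $V_n$ are unchanged by the product. Hence the resulting cost is the quantity $\min f_0$ of [1, Sec. IV].

## VII. Examples

### A. Every finite level occurs

Fix $k\ge1$. The MDP has an absorbing target, an absorbing dead end $v_0$, and states $v_j,y_j$ for $1\le j\le k$. The initial state is $v_k$.

- In $v_j$, the agent can stay or go to $y_j$.
- In $y_j$, it can *retreat* to $v_{j-1}$, or it can *try*. Trying leads to the target or back to $y_j$, each with probability $1/2$.

The reward is $0$ in the target and $1$ everywhere else.

Only the retreat from $y_1$ is inadmissible. Outside the target, $V_n=n$. Thus trying at clock $n$ costs $(n-1)/2$, and all other actions are free. In round $j$ of Definition 3, we have $F_j=W_j=Y_j\setminus\{y_j\}$, and the states $y_j,v_j$ are removed. Hence $v_k$ has level $k=|S_r|/2$, and $y_1$ has level $0$.

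The cost can also be found directly. Trying from clock $n$ until success or the end of the block costs $n-2+2^{1-n}$ in expectation, and it fails with probability $2^{-n}$. Making the same number of attempts earlier is no cheaper. For large $N$, it follows that
$$U(v_j,N)=\min_{0\le n\le N}\big[n-2+2^{1-n}+2^{-n}U(y_j,N)\big],$$
where $U(y_1,N)=N+O(1)$ and $U(y_j,N)=U(v_{j-1},N)$ for $j\ge2$. The minimum equals $\log_2U(y_j,N)+O(1)$. Therefore
$$C(N)=\underbrace{\log_2\cdots\log_2}_{k}N+O(1).$$
This agrees with (5), where $\rho(y_k)=1/2$ and $b=1/\ln2$. By contrast, every proper stationary policy of this MDP starts trying within $2k$ stages and costs $N+O(1)$.

### B. The remainder term can be attained

Take $k=1$ above and add a copy $y'$ of $y_1$. A successful try now leads from $y_1$ to $y'$, and from $y'$ to the target. Trying from $y_1$ at clock $n$ costs $n+O(1)$ within the block. It fails with probability $(n+1)2^{-n}$, after which the remaining cost is $N+O(1)$. Minimizing over $n$ gives
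$$C(N)=\log_2N+\log_2\log_2N+O(1).$$
Thus the remainder $O(L_{k+1})$ in Theorem 1 cannot be improved in general.

## VIII. Conclusions and Future Directions

We determined how the optimal cost of incentive design grows with the agent's decision horizon. In every finite MDP, the cost is bounded or asymptotic to a positive multiple of $N$ or of an iterated logarithm of $N$. A nested fixed point gives the number of logarithms, and an LP gives the constant.

The results are asymptotic for a fixed MDP, and we have not bounded the horizon at which the leading term dominates. The second example suggests asking whether $C(N)$ always equals a finite linear combination of the $L_k$ up to a bounded term. Another direction is to find the possible rates when the principal must hide the automaton from the agent.

## References

[1] Y. Savas, V. Gupta, M. Ornik, L. J. Ratliff, and U. Topcu, "Incentive design for temporal logic objectives," arXiv:1903.07752, 2019.

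[2] Y. Savas, V. Gupta, and U. Topcu, "On the complexity of sequential incentive design," arXiv:2007.08548, 2020.

[3] H. Zhang and D. C. Parkes, "Value-based policy teaching with active indirect elicitation," in *Proc. AAAI*, 2008.

[4] O. Ben-Porat, Y. Mansour, M. Moshkovitz, and B. Taitler, "Principal-agent reward shaping in MDPs," arXiv:2401.00298, 2024.

[5] M. Bollini, F. Bacchiocchi, M. Castiglioni, A. Marchesi, and N. Gatti, "Contracting with a reinforcement learning agent by playing trick or treat," arXiv:2410.13520, 2024.

[6] J. Kleinberg and S. Oren, "Time-inconsistent planning: A computational problem in behavioral economics," arXiv:1405.1254, 2014.

[7] S. Albers and D. Kraft, "Motivating time-inconsistent agents: A computational approach," arXiv:1601.00479, 2016.

[8] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[9] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," arXiv:1807.04920, 2018.

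[10] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[11] I. Bondarenko, "Dynamics of piecewise linear maps and sets of nonnegative matrices," arXiv:math/0606047, 2006.

[12] P. Bouyer, E. Brinksma, and K. G. Larsen, "Optimal infinite scheduling for multi-priced timed automata," *Formal Methods in System Design*, vol. 32, 2008.

[13] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Mathematics of Operations Research*, vol. 16, 1991.

## Appendix: Proof of Proposition 1

The limit MDP has finitely many stationary policies, and the cost of each terminating one is affine and nondecreasing in $x_{q+1}$. Hence one of them, $\mu$, is optimal from all states for all large $x_{q+1}$. Fix such a value $x_{q+1}>x_q$, and let $u_i$ be the optimal costs.

Since $b$ is finite, the cost of $\mu$ from $(s_0,q+1)$ does not depend on $x_{q+1}$. Thus $u_{q+1}(s_0)=b$. Moreover, along $\mu$ from this state, every move in layer $q+1$ has $\Delta=0$, and every wait from that layer has $w_q=0$.

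### A. Upper bound

Let $\omega=\lceil K\ln\Lambda\rceil$ with $K$ large, and put
$$t_i=\lceil x_i(\Lambda+m\ln\Lambda)\rceil+2m,\qquad 0\le i\le q .$$
*Window $i$* consists of the stages with clock in $(t_i,t_i+\omega]$. For large $N$, the windows are disjoint and fit in a block.

We first show that
$$U(s,t_i)=O(\Lambda)\quad\text{for all } s\in D_i.\tag{6}$$
Run the escape policy until $W$ is reached or the clock is $m$. This takes $O(1)$ stages in expectation, each of cost $O(\Lambda)$. If $W$ is reached, the remaining cost is $O(\Lambda)$ by Lemma 3(b). By Lemma 5, the probability of not reaching $W$ is zero for $i=0$, and otherwise it is at most $K\Lambda^me^{-(t_i-m)/x_i}\le Ke^{-\Lambda}$. In that event, the remaining cost is $O(e^\Lambda)$ by Lemma 3(a). This proves (6).

We now execute $\mu$ in $\mathcal M$ as follows.

- A move takes one stage, and a reset takes none. Moves in layer $q+1$ are made regardless of the clock.
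- For a wait from $(s,i+1)$ to $(s,i)$, let $E$ be the MEC of $\mathcal M_i$ that contains $s$. Follow a gain-optimal policy of $E$ until window $i$ next opens. Then return to $s$ by a stationary policy of $E$, and resume $\mu$.
- If window $i$ closes while the execution is still returning or moving in layer $i$, *abort* and switch to $\pi^\star$.

This policy is proper. The expected number of steps of $\mu$ is a constant. By (P3), each window that is used causes an abort with conditional probability at most $1/\Lambda$, provided that the constant in $\omega$ is large. By (6), aborts contribute $O(1)$ to the cost.

The other costs follow from (2). A move in layer $i\le q$ costs at most $x_i\Lambda\Delta(s,a)+O(\ln\Lambda)$. Moves in layer $q+1$ and returns have $\Delta=0$, so each costs $O(1)$ in expectation. A wait from layer $i+1\le q$ lasts at most $t_{i+1}-t_i$ stages. By (P1), its expected cost is at most $(x_{i+1}-x_i)\Lambda w_i(s)+O(\ln\Lambda)$. A wait from layer $q+1$ has $w_q=0$ and meets at most two blocks, so it costs $O(1)$.

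Thus each executed step of $\mu$ costs at most $\Lambda$ times its cost in the limit MDP, plus $O(\ln\Lambda)$. Hence $C(N)\le b\Lambda+O(\ln\Lambda)$.

### B. Lower bound

We compare the cost of $\pi^\star$ with a potential built from the $u_i$. The difficulty is that $\pi^\star$ may use very many blocks, so we cannot afford an $O(1)$ error in each block.

Let $\Lambda'=\Lambda-2\ln\Lambda$ and $x_{q+2}=\infty$. A stage with clock $n$ has *phase* $i$ if $x_i\Lambda'\le n-1<x_{i+1}\Lambda'$.

For $s\in Y$ and real $t\ge\tau(s)\Lambda'$, define $\Psi_t(s)$ as follows. It equals $\Lambda'u_i(s)$ at $t=x_i\Lambda'$ whenever $s\in D_i$, it is affine between these points, and it is constant for $t\ge x_{q+1}\Lambda'$. Then $0\le\Psi\le K\Lambda$, $\Psi=0$ on $Z$, and $\Psi_N(s_0)=b\Lambda'$. The slopes of $\Psi$,
$$\sigma_i=\frac{u_{i+1}-u_i}{x_{i+1}-x_i}\quad(i\le q),\qquad\sigma_{q+1}=0,$$
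do not depend on $N$.

Run $\pi^\star$ from $s_0$. Let $T$ be the first stage at which one of the following occurs:

1. the state is in $Z$;
2. a block starts outside $W$;
3. the state-action pair is not in $\mathcal M_i$, where $i$ is the phase.

By (P3), $\mathbb E\,T<\infty$.

*Step 1: In cases 2 and 3, the remaining cost at $T$ is at least $c\Lambda^2$.*

By Lemma 4, the remaining cost is at least $ce^\Lambda$ at any state outside $Y$, and at the start of any block outside $W$. This settles case 2.

Now let $s\in Y$ satisfy $\tau(s)>0$, and let $n\le\tau(s)\Lambda'+1$. Consider the event that, from $s$ at clock $n$, the policy either uses an action outside $\mathcal M[Y]$ during the block or avoids $W$ for all $n$ transitions. By Lemma 5, applied to the policy modified to stay in $\mathcal M[Y]$, this event has probability at least $c\rho(s)^n\ge ce^{-\Lambda'}$. An admissible action outside $\mathcal M[Y]$ leaves $Y$ with probability at least $p$. Hence $U(s,n)\ge ce^{\Lambda-\Lambda'}=c\Lambda^2$.

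In case 3, the current state or one of its successors is outside $D_i$. That state is either outside $Y$ or has $\tau\ge x_{i+1}$. Since $n-1<x_{i+1}\Lambda'$, one of the above bounds applies to it, and a successor is reached with probability at least $p$. This completes Step 1.

For a stage before $T$ with state $s$, action $a$ and clock $n$, define the *surplus*
$$\delta=\phi_n(s,a)-\Psi_n(s)+\mathcal P\Psi_{n-1}(s,a).$$
The terms in $\Psi$ telescope within a block, and the reset constraints give $\Psi_0\le\Psi_N$ on $W$. By Step 1, the remaining cost at $T$ is at least the final value of $\Psi$. Therefore
$$C(N)\ge b\Lambda'+\mathbb E\sum_{t<T}\delta_t.\tag{7}$$
It remains to show that the last term is at least $-K$.

*Step 2: Stages with nonnegative surplus.*

Call a MEC $E$ of $\mathcal M[Y]$ a *home* if $w_q=0$ on it. The gain $g$ is then achievable inside $E$, so $E\subseteq W\subseteq D_0$. Thus $E$ is a MEC of every $\mathcal M_i$, with $w_i=0$. The move constraints make each $u_i$ constant on $E$. The wait and reset constraints give $u_{q+1}\le\dots\le u_0\le u_{q+1}$ there. Hence $\Psi$ is constant on $E$ in both state and time, and $\delta=\phi_n\ge0$ for the state-action pairs of $E$.

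*Step 3: The other stages lose $O(1)$ per run.*

Call a stage before $T$ an *away* stage if its state-action pair belongs to no home. A *run* is a maximal sequence of consecutive away stages in the same block and phase.

Consider a stage of phase $i$. For $i\le q$, a convex combination of the move constraints for layers $i$ and $i+1$ gives
$$\Psi_{n-1}(s)\le(n-1)\Delta(s,a)+\mathcal P\Psi_{n-1}(s,a).$$
For $i=q+1$, this follows from $n-1\ge x_{q+1}\Lambda'$. Also, $\Psi_n(s)-\Psi_{n-1}(s)=\sigma_i(s)$, up to an $O(1)$ error at the first stage of the phase. Apart from that error, which occurs at most once per run, (2) yields
$$\delta\ge\ell(s,a)-\sigma_i(s)+e_n(s)-\mathcal Pe_{n-1}(s,a).\tag{8}$$

We use the following consequence of (P1), obtained by taking $-f$ as the reward.

$(\ast)$ If the minimum long-run average of $f$ is nonnegative in every MEC of a sub-MDP, then $f\ge h-\mathcal Ph$ on that sub-MDP for some function $h$.

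For $i\le q$, both $u_i$ and $u_{i+1}$ are constant on each MEC of $\mathcal M_i$, and the wait constraints give $\sigma_i\le w_i$ there. Also $\sigma_{q+1}=0\le w_{q+1}$. So $(\ast)$ gives functions $h_i$, independent of $N$, with $\ell-\sigma_i\ge h_i-\mathcal Ph_i$ on $\mathcal M_i$.

The right-hand side of (8) is then at least $(h_i+e_n)(s)-\mathcal P(h_i+e_{n-1})(s,a)$. Since $\mathbb E\,T<\infty$, we may replace each term under $\mathcal P$ by its value at the next state without changing the expected sum. The terms then telescope along each run, and they are uniformly bounded. Together with Step 2, this gives
$$\mathbb E\sum_{t<T}\delta_t\ge-K\,\mathbb E[\text{number of runs}].\tag{9}$$

*Step 4: The expected number of runs is bounded.*

Call an away stage *transient* if its state-action pair belongs to no MEC of $\mathcal M[Y]$, and *idle* otherwise. Applying $(\ast)$ to minus the indicator of the transient pairs shows that the expected number of transient stages is $O(1)$.

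MECs are disjoint, and a MEC can be left only at a transient stage. So every maximal sequence of consecutive away stages, except possibly the first, begins with a transient stage. Likewise, every maximal sequence of consecutive idle stages, except possibly the first, is immediately preceded by one. The expected number of sequences of either kind is therefore $O(1)$. A sequence of length $j$ meets at most $2+j/N$ blocks.

Let $\nu<\infty$ be the expected number of idle stages, and let $\eta>0$ be a lower bound for $w_q$ on the MECs that are not homes. Apply $(\ast)$ to $\ell-\eta$ on these MECs. Telescoping (2) along the part of each idle sequence that lies in one block, we get
$$C(N)\ge\eta\nu-K(1+\nu/N).$$
Since $C(N)=O(\Lambda)$, it follows that $\nu=O(\Lambda)$. Thus the expected number of away stages is $O(\Lambda)$.

An away sequence of length $j$ contains at most $(q+2)(2+j/N)$ runs. Hence the expected number of runs is $O(1+\Lambda/N)=O(1)$. By (7) and (9),
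$$C(N)\ge b\Lambda-2b\ln\Lambda-K,$$
which completes the proof. $\Box$
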